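\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{lemma}{Lemma}
\newtheorem*{condp}{Condition $\mathbf{P}$}
\newtheorem*{condu}{Condition $\mathbf{U}$}
\newtheorem*{condr}{Condition $\mathbf{R}$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mean Field Variational Bayesian Inference for the Gaussian Mixture Model Is Consistent at Exactly One Temperature}
\author{Claude}
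\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean Field Variational Bayesian Inference (MFVBI) is a standard way of fitting the Gaussian Mixture Model (GMM). Bahraini and Sadeghi stated that an inverse temperature $\beta$ can be adjusted so that it recovers the true parameters. We determine all such adjustments. For every mixture of at least two distinct components, with unknown weights, means and covariances, the error has order $\min\{1,|\beta-1|\}$ up to sampling noise of order $N^{-1/2}$, simultaneously for all $\beta>0$. The lower bound holds for every solution of the mean field equations. Hence a schedule $\beta_N$, even one that depends on the data, is consistent if and only if $\beta_N\to1$. We also compute the limiting free energy without a compactness assumption, and show that the fit collapses to a single Gaussian outside an interval $[\beta_-,\beta_+]$ around $1$. For two equally weighted components with a common covariance and Mahalanobis distance $\Delta\to0$, we obtain $1-\beta_-\sim\sqrt6\,\Delta^6/864$ and $\beta_+-1\sim\Delta^4/(128\log(1/\Delta))$.
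\end{abstract}

\noindent\textbf{keywords:} Gaussian mixture model, mean field variational inference, consistency, partition function, free energy, phase transition

\section{Introduction}

Mean Field Variational Bayesian Inference (MFVBI) replaces a posterior distribution by the nearest product measure. It is usually much cheaper than Markov chain Monte Carlo, and the Gaussian Mixture Model (GMM) is one of its oldest applications \cite{attias,blei}. For the ordinary posterior its large sample behaviour is well understood. Consistency is treated in \cite{WT,PBY}, normal limits in \cite{WB,WM,HY,ZY}, and overfitted mixtures in \cite{WY,PLH}. Consistency is also known for fractional posteriors, in which the likelihood is raised to a power after the labels have been summed out \cite{AR,CA}.

Statistical mechanics suggests raising the joint density of the data and the labels to a power $\beta$ instead. This is the construction behind deterministic annealing \cite{RGF,UN,KWO}. Bahraini and Sadeghi \cite{BS} study the resulting GMM as a relative of the Curie--Weiss model. Their main conclusion, \cite[Theorem D]{BS}, is that $\beta$ can be adjusted so that MFVBI approaches the true parameters. They assume bounded parameters and classes of macroscopic size. They argue by making $\beta$ large enough for a reduced free energy to be concave, and they leave a rigorous computation of the partition function open.

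There is earlier evidence that a change of temperature causes bias. The limit $\beta=\infty$ is the classification likelihood, whose asymptotic bias was found by Bryant and Williamson \cite{BW}; see also \cite{Bry}. The closest recent work is that of Serov, Balanov and Bendory \cite{SBB}. They estimate the means under a fixed, misspecified variance, which plays the role of a temperature, and find both bias and collapse of the means. Our model also fits the weights and covariances. Since a power of a Gaussian density is again proportional to a Gaussian density, one might hope that it absorbs $\beta$, at least for some mixtures. We prove that it never does. The existence statement of \cite{BS} is therefore true, but the only fixed value that works is $\beta=1$. Remark \ref{rem:BS} explains why the argument for large $\beta$ fails.

To state the results, let $x_1,x_2,\dots\in\R^d$ be independent with density
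\[
\tilde p=\sum_{k=1}^{\tilde K}\tilde f_k,\qquad \tilde f_k=\tilde\pi_k\,\Nor(\,\cdot\,|\tilde\mu_k,\tilde\Lambda_k^{-1}).
\]
Throughout, $\tilde K\ge2$, the weights are positive and the Gaussians are pairwise distinct. We fit $K\ge\tilde K$ components $f_k=\pi_k\Nor(\cdot|\mu_k,\Lambda_k^{-1})$. The parameter $\xi=(\pi_k,\mu_k,\Lambda_k)_k$ ranges over the manifold $M$ of positive weights summing to one, arbitrary means and positive definite precisions. The labels range over $\mathscr Z=\{1,\dots,K\}^N$, or over a subset $\mathscr Z_0$. For a prior $\Pi$ and $\beta>0$, the tempered posterior on $M\times\mathscr Z_0$ is
\[
\mathsf P_\beta(d\xi,z)=\frac1{Z_N(\beta)}\prod_{n=1}^N f_{z_n}(x_n)^\beta\;\Pi(d\xi).
\]
A \emph{minimizer} is a product measure $\nu\otimes q$ with the least Kullback--Leibler divergence $D(\nu\otimes q\|\mathsf P_\beta)$. A \emph{solution} is any product measure satisfying the mean field equations \eqref{mf}; every minimizer is a solution. The weights, means and covariances of the classes under $q$ form the \emph{class moments} $m$, which determine a fitted mixture $p_m=\sum_kf_k^m$.

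Our hypotheses are given in Section \ref{sec:not}. Condition $\mathbf P$ is a tail bound satisfied by the usual priors. Condition $\mathbf U$ says that neither parameters nor labels are restricted. Condition $\mathbf R$ requires $K=\tilde K$, and permits the restrictions of \cite{BS} without requiring them.

In Section \ref{sec:conv} we define a compact convex set $\mathcal C$ of limiting class moments, with an energy $U$ and an entropy $S$ on it. Up to a factor $-1/\beta$, the free energy is
\begin{equation}\label{F}
F(\beta):=\max_{m\in\mathcal C}\{\beta U(m)+S(m)\}=\sup_{\xi\in M}\int\tilde p\,\log\sum_kf_k^\beta .
\end{equation}
Let $\mathcal M_\beta\subset\mathcal C$ be the set of maximizers. The functional on the right is the one used in \cite{UN,All}, and a related mean field description of Bayesian clustering appears in \cite{MC}. Section \ref{sec:part} shows that it governs both the partition function and MFVBI.

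\begin{introtheorem}\label{thm:A}
Assume $\mathbf P$ and $\mathbf U$. Almost surely, for every $\beta>0$,
\[
\frac1N\log Z_N(\beta)\to F(\beta),\qquad \frac1N\min_{\nu,q}D(\nu\otimes q\|\mathsf P_\beta)\to0 .
\]
The class moments of the minimizers approach $\mathcal M_\beta$. So do the class moments of $z$, in probability under $\mathsf P_\beta$.
\end{introtheorem}

In the limit, the mean field system reduces to the finite dimensional equation
\begin{equation}\label{red}
m=\mathfrak N_\beta(m),
\end{equation}
where $\mathfrak N_\beta(m)$ denotes the class moments obtained by sharing $\tilde p$ among the classes in proportion to $(f_k^m)^\beta$.

\begin{introtheorem}\label{thm:B}
Every point of $\mathcal M_\beta$ solves \eqref{red}. Every point of $\mathcal M_1$ has $p_m=\tilde p$. If $\beta\ne1$, no solution of \eqref{red} has $p_m=\tilde p$.

Consequently, under $\mathbf P$ and $\mathbf U$ and for any $K\ge\tilde K$, the class moments $m_N$ of the minimizers almost surely satisfy $\|p_{m_N}-\tilde p\|_1\to0$ if $\beta=1$, and $\liminf\|p_{m_N}-\tilde p\|_1>0$ if $\beta\neq1$.
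\end{introtheorem}

Our main theorem is quantitative and uniform in the temperature. When $K=\tilde K$, let $\tilde\xi$ be the true parameter and put
\[
\mathrm{err}(\nu):=\min_{\text{relabellings of }\tilde\xi}\ \int\min\{1,|\xi-\tilde\xi|\}\,\nu(d\xi).
\]
We use the moment coordinates of Section \ref{sec:not} on $M$. The sampling noise $r_N$, defined in \eqref{noise}, does not depend on $\beta$, tends to zero almost surely and is $O_P(N^{-1/2})$.

\begin{introtheorem}\label{thm:C}
Assume $\mathbf P$ and $\mathbf R$.
\begin{itemize}
\item[i)] Almost surely there is $C<\infty$ such that, for all large $N$ and all $\beta\in(0,\infty)$,
\begin{align}
\min\{1,|\beta-1|\}&\le C\big(\mathrm{err}(\nu)+r_N\big)&&\text{for every solution,}\label{lower}\\
\mathrm{err}(\nu)&\le C\big(\min\{1,|\beta-1|\}+r_N\big)&&\text{for every minimizer.}\label{upper}
\end{align}
Thus, for any schedule $\beta_N$, possibly depending on the data, the minimizers are consistent in probability if and only if $\beta_N\to1$ in probability. Their error is $O_P(N^{-1/2})$ if and only if $\beta_N=1+O_P(N^{-1/2})$.
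\item[ii)] If $\sqrt N(\beta_N-1)\to t\in\R$ in probability, then the class moments of the minimizers satisfy, after relabelling,
\[
\sqrt N(m_N-\tilde\xi)\Rightarrow\Nor(tb,\mathcal I^{-1}).
\]
Here $\mathcal I$ is the Fisher information of the mixture. The vector $b$ is given by \eqref{b} and is never zero.
\end{itemize}
\end{introtheorem}

The case $\beta=1$ is in substance known from the works cited above. The new content is the lower bound, for every mixture and every solution, together with the matching dependence on $\beta$.

Finally, Section \ref{sec:phase} locates the phase transitions at which the mixture structure is lost altogether. Let $\varphi$ be the Gaussian density with the mean and covariance of $\tilde p$, and put
\[
\varepsilon:=\sup_x\frac{\tilde p(x)}{\varphi(x)}-1\in(0,\infty].
\]

\begin{introtheorem}\label{thm:D}
There are thresholds $0<\beta_-<1<\beta_+\le\infty$ with the following properties.
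\begin{itemize}
\item[i)] For $\beta<\beta_-$, the only point of $\mathcal M_\beta$ has $f_k^m=\varphi/K$ for all $k$. For $\beta>\beta_+$, the points of $\mathcal M_\beta$ have $f_k^m=\varphi$ for one $k$ and all other classes empty. For $\beta_-<\beta<\beta_+$, no point of $\mathcal M_\beta$ has a Gaussian $p_m$.
\item[ii)] There is $C_d$, depending only on $d$, such that $1-\beta_-\le C_d\,\varepsilon$, and such that $\beta_+=\infty$ if $\varepsilon>C_d$. Along any sequence of mixtures with $d,K$ fixed and $\varepsilon\to0$,
\[
(1-o(1))\frac{\varepsilon}{\log(1/\varepsilon)}\le\beta_+-1=o(\varepsilon).
\]
If also $D(\tilde p\|\varphi)=O(\varepsilon^2)$, then $\beta_+-1\sim\varepsilon/\log(1/\varepsilon)$.
\item[iii)] Let $K=\tilde K=2$, with equal true weights, a common true covariance and Mahalanobis distance $\Delta$ between the true means. As $\Delta\to0$,
\[
1-\beta_-\sim\frac{\sqrt6}{864}\,\Delta^6,\qquad \beta_+-1\sim\frac{\Delta^4}{128\log(1/\Delta)} .
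\]
For small $\Delta$ the transition at $\beta_-$ is of first order: $F$ is not differentiable there.
\end{itemize}
\end{introtheorem}

Merging of components at high temperature is familiar from local stability analyses with a fixed variance \cite{RGF,AK}. Theorem \ref{thm:D} concerns global optima with all parameters free.

\section{Notation for the Tempered GMM}\label{sec:not}

Expectations $\E$ refer to $X\sim\tilde p$, and $H$ denotes Shannon entropy. Constants $c,C>0$ may change from line to line.

Let $V$ be the space of $K$-tuples of symmetric $(d+1)\times(d+1)$ matrices, with the trace inner product. Put $T(x)=\binom1x\binom1x^T$, and let $Y(x,k)\in V$ have $T(x)$ in position $k$ and zeros elsewhere. Through $\eta_k(x):=\ip{\eta}{Y(x,k)}$, an element $\eta\in V$ is also a $K$-tuple of polynomials of degree at most two. We write $\one$ for the tuple of constant polynomials $1$, and $V_0=\one^\perp$.

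Let $\mathcal B$ be the set of $m\in V$ with positive semidefinite entries and $\ip{\one}{m}=1$. The upper left coefficient $w_k$ of $m_k$ is the weight of class $k$. If $m_k$ is positive definite, there is a unique Gaussian density $g_k$ with $m_k=w_k\int Tg_k$. We denote its covariance by $\Sigma_k$ and set $f_k^m=w_kg_k$. If $m_k=0$, the class is empty and $f_k^m=0$. Empty classes are omitted from sums.

The map $\xi\mapsto(\int Tf_k)_k$ is a diffeomorphism of $M$ onto the positive definite tuples in $\mathcal B$. We identify $\xi$ with its image, so the tangent space of $M$ is $V_0$. Define
\[
\eta(\xi)=(\log f_k)_k\in V,\qquad m(z)=\frac1N\sum_{n=1}^NY(x_n,z_n),\qquad m(q)=\sum_zq(z)\,m(z).
\]
Then $\prod_nf_{z_n}(x_n)^\beta=\exp(\beta N\ip{\eta(\xi)}{m(z)})$. Let $\mathscr Z_0$ be the set of labellings in which every class has at least $l_0N$ points.

\begin{condp}
The prior is a probability measure on $M$, and for some $c_0>0$,
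\[
\int(1+|\eta(\xi)|)\exp\Big(c_0\sum_k\tr\Lambda_k\Big)\,\Pi(d\xi)<\infty .
\]
\end{condp}

\begin{condu}
The support of $\Pi$ is $M$, and $l_0=0$.
\end{condu}

\begin{condr}
We have $K=\tilde K$ and $0\le l_0<\min_k\tilde\pi_k$, and $\Pi$ has a continuous positive density near each relabelling of $\tilde\xi$.
\end{condr}

Dirichlet weights with normal and Wishart priors, independent or conjugate, satisfy $\mathbf P$. Conditions $\mathbf P$ and $\mathbf R$ remain valid if the means and precisions are restricted to a compact set containing the true values in its interior. In \cite{BS} the truncated prior is also raised to the power $\beta$. For fixed $\beta$ this gives, whenever it is normalizable, another prior of the same kind. Theorem \ref{thm:C} therefore applies to that model too.

We use the following form of the classical identifiability of Gaussian mixtures.

\begin{lemma}\label{lem:id}
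If $g_j$ are finitely many distinct Gaussian densities and $a_j$ are polynomials with $\sum_ja_jg_j=0$, then every $a_j=0$. In particular, $\tilde p$ is not Gaussian.
\end{lemma}

\begin{proof}
Discard the vanishing $a_j$ and suppose some remain. For a generic direction $u$, no $a_j(tu)$ vanishes identically in $t$, and the polynomials $\log g_j(tu)-\log g_j(0)$ are distinct. As $t\to+\infty$ one term of the sum dominates the others, which is a contradiction.
\end{proof}

\section{Convexity, Energy and Entropy}\label{sec:conv}

\subsection{Limiting Class Moments}

An \emph{assignment} is a measurable map $s$ from $\R^d$ to the probability vectors of length $K$. Put
\[
m(s)=\big(\E[s_k(X)T(X)]\big)_k,\qquad\bar H(s)=\E H(s(X)),\qquad\Psi(\eta)=\E\log\sum_ke^{\eta_k(X)} .
\]
Let $\mathcal C$ be the set of all $m(s)$. Let $S(m)=\sup\{\bar H(s):m(s)=m\}$, with $S=-\infty$ outside $\mathcal C$. We often use the Gibbs inequality
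\begin{equation}\label{gibbs}
\int a\,dQ\le D(Q\|P)+\log\int e^a\,dP ,
\end{equation}
where equality holds only for $dQ\propto e^a\,dP$. On a finite set it takes the form $\sum_is_ia_i+H(s)\le\log\sum_ie^{a_i}$.

\begin{lemma}\label{lem:dual}
The set $\mathcal C$ is compact and convex. The function $S$ is concave and upper semicontinuous, and its defining supremum is attained for $m\in\mathcal C$. Moreover,
\[
\Psi(\eta)=\max_{m\in\mathcal C}\{\ip\eta m+S(m)\},\qquad S(m)=\inf_{\eta\in V}\{\Psi(\eta)-\ip\eta m\}.
\]
\end{lemma}

\begin{proof}
The assignments form a weakly compact convex subset of $L^2(\tilde p)^K$, on which $s\mapsto m(s)$ is linear and weakly continuous. The functional $\bar H$ is concave and norm continuous, hence weakly upper semicontinuous. This proves the first two sentences. The first formula is the Gibbs inequality at each $x$. The second follows by the Fenchel--Moreau theorem.
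\end{proof}

The next lemma replaces compactness of the parameter space. A slab of width $h$ is the region between two parallel hyperplanes at distance $h$.

\begin{lemma}\label{lem:small}
Let $\rho$ be a probability measure with $\int|x|^2d\rho\le R$ that gives mass at most $Ah+\tau$ to every slab of width $h$. Let $0\le\rho'\le\rho$ have mass $w>0$ with $w\ge4\tau$. Then the mean and covariance of $\rho'/w$ satisfy
\[
|\mu|^2\le R/w,\qquad cw^2\,\Id\le\Sigma\le(R/w)\,\Id,
\]
where $c$ depends only on $A$. In particular, $|w\log\det\Sigma|\le Cw\log(e/w)$.
\end{lemma}

\begin{proof}
The upper bounds follow from $\int|x|^2d\rho'\le R$. A slab of width $w/(4A)$ centred at $\mu$ has $\rho'$-mass at most $w/2$. So the variance in its normal direction is at least $\frac12(w/(8A))^2$.
\end{proof}

The lemma applies to $\tilde p$ with $\tau=0$. Hence each entry of $m\in\mathcal C$ is zero or positive definite, and the energy
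\[
U(m):=\sum_k\int f_k^m\log f_k^m=\sum_kw_k\Big(\log w_k-\frac12\log\det(2\pi e\Sigma_k)\Big)
\]
is continuous on $\mathcal C$. Thus $\mathcal M_\beta$ is nonempty and compact.

Let $(f_k)$ be nonnegative multiples of Gaussian densities with total mass one, and let $m=m(s)$. Since $\log f_k$ is quadratic and relative entropy is nonnegative,
\begin{equation}\label{Umax}
\sum_k\E[s_k\log f_k]=\sum_k\int f^m_k\log f_k\le U(m),\qquad\text{with equality for }f_k=f_k^m .
\end{equation}
Giving the empty classes small weights shows that $U(m)=\sup_{\xi\in M}\ip{\eta(\xi)}m$. Together with Lemma \ref{lem:dual}, this proves the equality in \eqref{F}. For $\beta=1$ this energy--entropy form of the likelihood goes back to Hathaway \cite{Hat}. Taking $s_k\propto f_k^\beta$ in \eqref{Umax} gives
\begin{equation}\label{trial}
F(\beta)\ge\E\log\sum_kf_k^\beta ,
\end{equation}
even when some of the $f_k$ vanish.

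\subsection{Convexity at the True Parameter}

Suppose $K=\tilde K$ and write $\tilde\eta=\eta(\tilde\xi)$. Let $(X,Z)$ have joint density $\tilde f_k(x)$, let $Y=Y(X,Z)$, and put
\[
\Gamma=\Cov Y,\qquad\Gamma_0=\Cov\big(\E[Y|X]\big),\qquad\Gamma_1=\E\Cov(Y|X)=\Gamma-\Gamma_0 .
\]
These operators annihilate $\one$ and map into $V_0$. Inverses are taken on $V_0$. Direct differentiation gives $\nabla\Psi(\tilde\eta)=\E Y=\tilde\xi$ and $\nabla^2\Psi(\tilde\eta)=\Gamma_1$.

\begin{lemma}\label{lem:gamma}
The operators $\Gamma_0$ and $\Gamma$ are positive definite on $V_0$. For $h\in V_0$,
\[
\eta'(\tilde\xi)h\in\Gamma^{-1}h+\R\one,\qquad\ip{\eta'(\tilde\xi)h}{\tilde\xi}=0 .
\]
The Fisher information of $(X,Z)$ is $\Gamma^{-1}$, and that of $X$ is $\mathcal I=\Gamma^{-1}\Gamma_0\Gamma^{-1}$. Finally, $\chi:=\ip{\tilde\eta}{\Gamma_1\tilde\eta}>0$, and therefore
\begin{equation}\label{b}
b:=\Gamma\Gamma_0^{-1}\Gamma_1\tilde\eta\ne0 .
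\end{equation}
\end{lemma}

\begin{proof}
If $\ip a{\Gamma_0a}=0$, then $\sum_ka_k\tilde f_k/\tilde p$ equals a constant $c$. By Lemma \ref{lem:id}, $a=c\one$. This proves positivity, since $\Gamma\ge\Gamma_0$.

Let $a=\eta'(\tilde\xi)h$. Differentiating $\xi=(\int Tf_k)_k$ gives $h=\E[Y\ip aY]$. Pairing with $\one$ gives $\ip a{\tilde\xi}=0$, and hence $h=\Gamma a$. The scores of $(X,Z)$ and of $X$ in direction $h$ are $\ip aY$ and $\ip a{\E[Y|X]}$, which gives both information matrices.

Lastly, $\chi=\E\Var(\log\tilde f_Z(X)\,|\,X)$. Every label has positive conditional probability, so $\chi=0$ would force $\tilde f_1=\dots=\tilde f_K$.
\end{proof}

\section{Mean Field Variational Equations}

From here to the end of Section \ref{sec:main}, statements involving the prior assume $\mathbf P$. For $t\ge0$ and $m\in\mathcal B$, define
\[
L(t,m)=\log\int e^{t\ip{\eta(\xi)}m}\,\Pi(d\xi),\qquad\nu_{t,m}(d\xi)=e^{t\ip{\eta(\xi)}m-L(t,m)}\,\Pi(d\xi).
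\]
We have $\ip{\eta(\xi)}m\le\frac12\sum_kw_k\log\det\Lambda_k$. Maximizing over each eigenvalue gives
\begin{equation}\label{det}
(\det\Lambda)^a\le\max\{1,a/c_0\}^{ad}\,e^{c_0\tr\Lambda}\qquad(a\ge0).
\end{equation}
So $L$ is finite and continuous, and $\eta$ is integrable under $\nu_{t,m}$. Summing over $z$ first, we find
\begin{equation}\label{elbo}
D(\nu\otimes q\|\mathsf P_\beta)=\log Z_N(\beta)-\mathcal L(q)+D(\nu\|\nu_{\beta N,m(q)}),
\end{equation}
where $\mathcal L(q):=L(\beta N,m(q))+H(q)$. Minimizers exist because $\mathcal L$ is continuous on a simplex. Optimizing each factor with the other fixed gives the mean field equations
\begin{equation}\label{mf}
\nu=\nu_{\beta N,m},\qquad q(z)\propto e^{\beta N\ip{\bar\eta}{m(z)}}\ \text{ on }\mathscr Z_0,
\end{equation}
where $m=m(q)$ and $\bar\eta=\int\eta\,d\nu$. In a solution every point receives every label with positive probability. So $m\in M$ almost surely once $N>d$. Define the convex functions
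\[
\Psi_N(\eta)=\frac1N\log\sum_{z\in\mathscr Z_0}e^{N\ip\eta{m(z)}},\qquad\Psi^0_N(\eta)=\frac1N\sum_{n=1}^N\log\sum_ke^{\eta_k(x_n)},
\]
which coincide when $l_0=0$. Every solution satisfies
\begin{equation}\label{mf2}
m=\nabla\Psi_N(\beta\bar\eta).
\end{equation}

\begin{lemma}\label{lem:good}
There are constants $R,A$ for which the following hold almost surely.
\begin{itemize}
\item[a)] For large $N$, $\frac1N\sum_n(1+|x_n|^2)\le R$. In particular, $|m(z)|\le R$ for all $z$.
\item[b)] For large $N$, every slab of width $h$ has empirical mass at most $Ah+N^{-1/3}$.
\item[c)] $\Psi_N^0\to\Psi$ locally uniformly, together with the first two derivatives.
\item[d)] Under $\mathbf R$, the function $\Psi_N-\Psi^0_N$ and its first two derivatives are $O(Ne^{-cN})$, uniformly on a fixed ball about $\tilde\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) is the strong law. Slabs form a Vapnik--Chervonenkis class, so their largest deviation exceeds $N^{-1/3}$ with probability at most $CN^Ce^{-cN^{1/3}}$. The Borel--Cantelli lemma gives b). Part c) is the uniform strong law, because the summands and their first two derivatives are continuous in $\eta$ and locally dominated by $C(1+|x|^4)$.

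For d), consider the product measure on $\mathscr Z$ proportional to $e^{N\ip\eta{m(z)}}$. Under it, $m(z)$ has mean $\nabla\Psi_N^0(\eta)$ and covariance $N^{-1}\nabla^2\Psi^0_N(\eta)$. For $\eta$ near $\tilde\eta$ and large $N$, part c) shows that all expected class proportions exceed $l_0+c$. By Hoeffding's inequality, $\mathscr Z_0$ has probability at least $1-Ke^{-cN}$. The logarithm of this probability is $N(\Psi_N-\Psi_N^0)$. The derivatives of $\Psi_N$ are given by the same mean and covariance, conditioned on $\mathscr Z_0$. Since $m(z)$ is bounded, d) follows.
\end{proof}

We argue from now on along a fixed sample path in this event, so temperatures may depend on the data. Statements about sequences apply equally to subsequences. Under $\mathbf R$ we put
\begin{equation}\label{noise}
\zeta_N=\nabla\Psi_N^0(\tilde\eta)-\tilde\xi,\qquad r_N=N^{-1/2}+|\zeta_N| .
\end{equation}
Here $\zeta_N$ is the centred average of the vectors $\E[Y|X=x_n]$, so $\sqrt N\zeta_N\Rightarrow\Nor(0,\Gamma_0)$. Condition $\mathbf R$ holds at each of the finitely many relabellings of $\tilde\xi$. We may therefore fix one and work with
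\[
\mathrm{err}_0(\nu)=\int\min\{1,|\xi-\tilde\xi|\}\,d\nu .
\]

\begin{lemma}\label{lem:lap}
Assume $\mathbf R$.
\begin{itemize}
\item[a)] Let $t_j\to\infty$, $m_j\to\tilde\xi$ in $\mathcal B$, and $\nu_j=\nu_{t_j,m_j}$. Under $\nu_j$, the law of $\sqrt{t_j}(\xi-m_j)$ tends to $\Nor(0,\Gamma)$ in total variation. Moreover,
\[
\int\min\{1,|\xi-m_j|\}\,d\nu_j=O(t_j^{-1/2}),\qquad\int\eta\,d\nu_j=\eta(m_j)+o(t_j^{-1/2}).
\]
\item[b)] There are $\delta_0,C>0$ such that, whenever $t>0$, $m\in\mathcal B$, $|m|\le R$ and $\mathrm{err}_0(\nu_{t,m})\le\delta_0$,
\[
|m-\tilde\xi|+\Big|\int\eta\,d\nu_{t,m}-\tilde\eta\Big|\le C\,\mathrm{err}_0(\nu_{t,m}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) For large $j$ we have $m_j\in M$ and $\nu_j\propto e^{-t_j\mathcal K(m_j,\xi)}\,\Pi$, where
\[
\mathcal K(m,\xi)=\sum_k\int f_k^m\log(f_k^m/f_k^\xi).
\]
This function is smooth, nonnegative and zero on the diagonal. By Lemma \ref{lem:gamma}, its Hessian in $\xi$ at $(\tilde\xi,\tilde\xi)$ is $\Gamma^{-1}$. So for large $j$, $\mathcal K(m_j,\xi)\ge c|\xi-m_j|^2$ on a small ball $W$ about $\tilde\xi$. Outside $W$ we have $\mathcal K(m_j,\xi)\ge c$. Otherwise Pinsker's inequality would give points $\xi_j\notin W$ with $f_k^{\xi_j}\to\tilde f_k$ in $L^1$ for all $k$, which forces $\xi_j\to\tilde\xi$.

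Substitute $h=\sqrt{t_j}(\xi-m_j)$ on $W$. By dominated convergence, the density of $h$ conditioned on $W$ tends to that of $\Nor(0,\Gamma)$ in $L^1((1+|h|^2)\,dh)$, and the normalizing constant is at least $c\,t_j^{-\dim M/2}$. By $\mathbf P$, the integral $\int_{W^c}(1+|\eta|)\,d\nu_j$ is then exponentially small in $t_j$. The assertions follow, the last one by a Taylor expansion of $\eta$ at $m_j$.

b) Suppose not. Then there are $\nu_j=\nu_{t_j,m_j}$ with $\mathrm{err}_0(\nu_j)\to0$ for which the ratio of the left side to $\mathrm{err}_0(\nu_j)$ tends to infinity. We may assume $t_j\to t\in[0,\infty]$ and $m_j\to m$. If $t<\infty$, the densities of the $\nu_j$ are uniformly bounded near $\tilde\xi$, which contradicts $\mathrm{err}_0(\nu_j)\to0$. So $t=\infty$.

Suppose $h=m-\tilde\xi\ne0$. By Lemma \ref{lem:gamma}, the derivative of $\xi\mapsto\ip{\eta(\xi)}m$ at $\tilde\xi$ in direction $h$ is $\ip{\Gamma^{-1}h}h>0$. Hence there are a ball $W_0$ about $\tilde\xi$ and a nearby ball $W_1$, with $\Pi(W_1)>0$, such that for large $j$
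\begin{equation}\label{balls}
\inf_{W_1}\ip{\eta}{m_j}\ge\sup_{W_0}\ip{\eta}{m_j}+c .
\end{equation}
Then $\nu_j(W_0)\le e^{-ct_j}/\Pi(W_1)\to0$, again a contradiction. So $m=\tilde\xi$ and part a) applies.

Write $m_j-\tilde\xi=|m_j-\tilde\xi|u_j$ with a unit vector $u_j\in V_0$. By a), the event $\ip{u_j}{\xi-m_j}\ge t_j^{-1/2}$ has $\nu_j$-probability bounded below. Thus $\mathrm{err}_0(\nu_j)\ge c(|m_j-\tilde\xi|+t_j^{-1/2})$. With the last formula of a), this bounds the ratio, a contradiction.
\end{proof}

\section{MFVBI and the Partition Function}\label{sec:part}

We follow the usual large deviation scheme for mean field models \cite{Ellis}. The additional difficulty is that the Gaussian likelihood is unbounded.

\begin{lemma}\label{lem:up}
Let $\beta_N\to\beta\in(0,\infty)$, and let $q_N$ be probability measures on $\mathscr Z$ with $m(q_N)\to m$. Then $m\in\mathcal C$ and
\[
\limsup\frac{H(q_N)}N\le S(m),\qquad\limsup\frac{L(\beta_NN,m(q_N))}N\le\beta U(m).
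\]
\end{lemma}

\begin{proof}
By the Gibbs inequality, $0\le H(q_N)/N\le\Psi_N^0(\eta)-\ip\eta{m(q_N)}$ for each $\eta$. Pass to the limit and take the infimum over $\eta$. Lemma \ref{lem:dual} gives the first bound. It also gives $S(m)\ge0$, so $m\in\mathcal C$.

Let $w_k,\Sigma_k$ now refer to $m(q_N)$. Each class is a measure dominated by the empirical measure. Call it large if $w_k\ge4N^{-1/3}$, and small otherwise. Maximizing over the weights and over the parameters of the large classes gives
\[
\ip{\eta(\xi)}{m(q_N)}\le\sum_kw_k\log w_k-\sum_{k\text{ large}}\frac{w_k}2\log\det(2\pi e\Sigma_k)+\sum_{k\text{ small}}\frac{w_k}2\log\det\Lambda_k .
\]
By Lemmas \ref{lem:small} and \ref{lem:good}, a large class with $w_k\to0$ contributes $o(1)$. So the first two sums together tend to $U(m)$. For the third sum, apply \eqref{det} with $a=\beta_NNw_k/2=O(N^{2/3})$ and integrate using $\mathbf P$. It adds at most $O(N^{2/3}\log N)$ to $L$.
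\end{proof}

\begin{lemma}\label{lem:low}
Let $\beta_N\to\beta\in(0,\infty)$. Suppose that $\xi$ lies in the support of $\Pi$ and $\Psi_N(\beta_N\eta(\xi))\to\Psi(\beta\eta(\xi))$. Then, at inverse temperature $\beta_N$,
\[
\liminf\frac1N\max_q\mathcal L(q)\ge\Psi(\beta\eta(\xi)).
\]
\end{lemma}

\begin{proof}
Let $W$ be a neighbourhood of $\xi$ on which $|\eta-\eta(\xi)|\le\delta$. For $|m|\le R$,
\[
L(t,m)\ge t\ip{\eta(\xi)}m-t\delta R+\log\Pi(W).
\]
Take $q(z)\propto e^{\beta_NN\ip{\eta(\xi)}{m(z)}}$ on $\mathscr Z_0$. Then $\mathcal L(q)/N\ge\Psi_N(\beta_N\eta(\xi))-\beta_N\delta R-O(1/N)$. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Under $\mathbf U$, Lemma \ref{lem:low} applies to every $\xi$, so $\liminf N^{-1}\max\mathcal L\ge F(\beta)$. By Lemma \ref{lem:up}, $N^{-1}\max\mathcal L\to F(\beta)$, and every limit point of the class moments of the minimizers lies in $\mathcal M_\beta$. By \eqref{elbo}, $\log Z_N(\beta)\ge\max\mathcal L$.

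For a closed set $B\subset V$, let $Z_N^B=\sum_{z:\,m(z)\in B}e^{L(\beta N,m(z))}$. Cover the ball of radius $R$ by polynomially many cubes of side $1/N$, and choose the cube contributing most to $Z_N^B$. Let $q_N$ be uniform on the labellings that contribute to it, and let $z^*$ be one with the largest term. Then
\[
\log Z_N^B\le H(q_N)+L(\beta N,m(z^*))+O(\log N).
\]
Along subsequences, $m(q_N)$ and $m(z^*)$ have a common limit in $B$. Apply Lemma \ref{lem:up} to $q_N$ and to the point mass at $z^*$. This gives
\[
\limsup\frac1N\log Z_N^B\le\max_{B\cap\,\mathcal C}(\beta U+S).
\]
Taking $B=V$ proves the limit of the partition function, and then \eqref{elbo} proves that of the divergence. If $B$ is disjoint from $\mathcal M_\beta$, the right side is less than $F(\beta)$. Hence $\mathsf P_\beta(m(z)\in B)\to0$.
\end{proof}

\section{Main Theorems and the Reduced Equation}\label{sec:main}

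The reason for inconsistency is the following. The logarithms $\log f_k$ are quadratic, so the class moments determine the mean energy. For a non-Gaussian mixture, the mean energy is strictly increasing in $\beta$. The same class moments therefore cannot be reproduced at two temperatures.

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $m\in\mathcal M_\beta$, let $s$ attain $S(m)$, and let $s'_k\propto(f_k^m)^\beta$. By \eqref{Umax}, the Gibbs inequality and \eqref{trial},
\begin{equation}\label{chain}
F(\beta)=\beta\sum_k\E[s_k\log f_k^m]+\bar H(s)\le\E\log\sum_k(f_k^m)^\beta\le F(\beta).
\end{equation}
Equality forces $s=s'$ almost everywhere. Thus $m=m(s')=\mathfrak N_\beta(m)$.

For $\beta=1$, \eqref{chain} gives $F(1)=\E\log p_m$, while \eqref{trial} gives $F(1)\ge\E\log\tilde p$. Hence $D(\tilde p\|p_m)\le0$. So $p_m=\tilde p$ and $F(1)=\E\log\tilde p$.

Now let $m$ solve \eqref{red} with $p_m=\tilde p$. Sharing $\tilde p$ in proportion to $f_k^m$ returns $f_k^m$, so $\mathfrak N_1(m)=m=\mathfrak N_\beta(m)$. Consider
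\[
\mathcal E(\gamma)=\E\,\frac{\sum_k(f_k^m)^\gamma\log f_k^m}{\sum_k(f_k^m)^\gamma}.
\]
This is a fixed linear function of $\mathfrak N_\gamma(m)$, so $\mathcal E(\beta)=\mathcal E(1)$. Its derivative is the expected variance of $\log f_k^m(X)$ when $k$ is drawn in proportion to $f_k^m(X)^\gamma$. That variance is positive unless all nonzero $f_k^m$ coincide, which would make $\tilde p$ Gaussian. Hence $\beta=1$.

Finally, $m_N\to m\in\mathcal C$ implies $p_{m_N}\to p_m$ in $L^1$, because each class either has vanishing weight or has a nondegenerate limit. The last assertion now follows from Theorem \ref{thm:A} and the compactness of $\mathcal M_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
\emph{Step 1: the lower bound.} By Lemmas \ref{lem:gamma} and \ref{lem:good}, there is $\delta_1\in(0,1)$ such that for all large $N$,
\[
\ip{\eta}{\nabla^2\Psi_N(\gamma\eta)\,\eta}\ge\chi/2,\qquad\|\nabla^2\Psi_N(\eta)\|\le C,
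\]
whenever $|\eta-\tilde\eta|\le\delta_1$ and $|\gamma-1|\le\delta_1$. Decrease $\delta_0$ in Lemma \ref{lem:lap}b) so that its conclusion gives $|\bar\eta-\tilde\eta|\le\delta_1$.

Take any solution at any $\beta$. If $\mathrm{err}(\nu)>\delta_0$, then \eqref{lower} holds with $C=1/\delta_0$. Otherwise choose the labelling of $\tilde\xi$ for which $\mathrm{err}(\nu)=\mathrm{err}_0(\nu)$, and set
\[
\mathcal E_N(\gamma)=\ip{\bar\eta}{\nabla\Psi_N(\gamma\bar\eta)} .
\]
By convexity of $\Psi_N$, this function is nondecreasing on all of $(0,\infty)$. Its derivative is at least $\chi/2$ on $[1-\delta_1,1+\delta_1]$. Using \eqref{mf2}, we obtain
\begin{align*}
\frac\chi2\min\{\delta_1,|\beta-1|\}&\le|\mathcal E_N(\beta)-\mathcal E_N(1)|\le|\bar\eta|\,|m-\nabla\Psi_N(\bar\eta)|\\
&\le C\big(|m-\tilde\xi|+|\tilde\xi-\nabla\Psi_N(\tilde\eta)|+|\bar\eta-\tilde\eta|\big).
\end{align*}
By Lemmas \ref{lem:good}d) and \ref{lem:lap}b), the last expression is at most $C(\mathrm{err}(\nu)+r_N)$. This proves \eqref{lower}.

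\emph{Step 2: expansion of the minimizers.} Let $\beta_N\to1$. By Lemma \ref{lem:good}, we may apply Lemma \ref{lem:low} at $\tilde\xi$, where $\Psi(\tilde\eta)=\E\log\tilde p=F(1)$. Lemma \ref{lem:up} then places every limit point of $m_N$ in $\mathcal M_1$. By Theorem \ref{thm:B} and Lemma \ref{lem:id}, these points are relabellings of $\tilde\xi$. After relabelling, $h:=m_N-\tilde\xi\to0$.

Lemma \ref{lem:lap}a) gives
\[
\beta_N\bar\eta-\tilde\eta=(\beta_N-1)\tilde\eta+\eta'(\tilde\xi)h+o(|h|+N^{-1/2}).
\]
Insert this into \eqref{mf2} and expand at $\tilde\eta$. By Lemmas \ref{lem:gamma} and \ref{lem:good}, and since $\Gamma_1\one=0$,
\[
h=\zeta_N+(\beta_N-1)\Gamma_1\tilde\eta+\Gamma_1\Gamma^{-1}h+o\big(|h|+|\beta_N-1|+N^{-1/2}\big).
\]
The operator $\Id-\Gamma_1\Gamma^{-1}=\Gamma_0\Gamma^{-1}$ is invertible on $V_0$. Therefore
\begin{equation}\label{exp}
m_N-\tilde\xi=\Gamma\Gamma_0^{-1}\zeta_N+(\beta_N-1)\,b+o\big(|\beta_N-1|+r_N\big).
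\end{equation}
If $\beta_N\to1$ only in probability, passing to almost surely convergent subsequences gives \eqref{exp} with $o_P$ in place of $o$. Since $\Gamma\Gamma_0^{-1}\Gamma=\mathcal I^{-1}$, part ii) follows from the central limit theorem for $\zeta_N$.

\emph{Step 3: the upper bound.} Suppose \eqref{upper} fails for every $C$. Then along a subsequence there are $\beta_N$ and minimizers with
\[
\frac{\mathrm{err}(\nu_N)}{\min\{1,|\beta_N-1|\}+r_N}\to\infty .
\]
As $\mathrm{err}\le1$, this forces $\beta_N\to1$. But then \eqref{exp} and Lemma \ref{lem:lap}a) give $\mathrm{err}(\nu_N)=O(|\beta_N-1|+r_N)$, a contradiction. The two equivalences in part i) follow from \eqref{lower} and \eqref{upper}.
\end{proof}

\begin{remark}[Modes and spread]
The results of \cite{BS} concern the mode of $\nu$. Suppose that $\beta$ is fixed and the modes of a sequence of solutions tend to $\tilde\xi$. Then \eqref{balls} shows that $m_N\to\tilde\xi$, so $\mathrm{err}(\nu_N)\to0$ by Lemma \ref{lem:lap}a). By \eqref{lower}, this is possible only for $\beta=1$.

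For every consistent schedule, Lemma \ref{lem:lap}a) shows that $\nu_N$ is asymptotically $\Nor(m_N,\Gamma/N)$. We have $\Gamma\le\mathcal I^{-1}$, and the two differ because $\Gamma_1\ne0$. So no consistent schedule removes the known underestimation of uncertainty by MFVBI \cite{HY,ZY}.
\end{remark}

\begin{remark}[Confusion matrices]\label{rem:BS}
In \cite{BS}, labellings are grouped by their confusion matrix with the true labels, and the energy is replaced by its average over each group. This approximation is not uniform over a group. For $K=2$, split each true class in half, either at random or at the median of its first coordinate. The two labellings have the same confusion matrix, but their class means differ by an amount of order one. The Gibbs weights favour labellings that depend on the data in this way, which is why we use class moments as the order parameter.

The vertex criterion of \cite[Theorem C]{BS} does not describe the actual solutions either. For consistent solutions, $\beta_N\bar\eta\to\tilde\eta$. By \eqref{mf}, the proof of Lemma \ref{lem:good}d) and the strong law, the expected fraction of true class $k'$ that receives label $k$ tends to $\int\tilde f_k\tilde f_{k'}/(\tilde\pi_{k'}\tilde p)$. All these numbers are positive.
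\end{remark}

\section{Phase Transitions of the Free Energy}\label{sec:phase}

\subsection{Formulas for the Critical Temperatures}

Let $s$ be an assignment and $m=m(s)$. The density $P_k=s_k\tilde p/w_k$ of class $k$ has the same mean and covariance as $g_k$. Put
\begin{gather*}
I=\sum_kw_kD(P_k\|\tilde p),\qquad I_g=\sum_kw_kD(g_k\|\varphi),\\
G=I_g-I,\qquad J=\log K-H(w)+I_g .
\end{gather*}
Then $\bar H=H(w)-I$. Since $\log\varphi$ is quadratic, $U(m)=\E\log\varphi-H(w)+I_g$. Therefore
\begin{equation}\label{two}
\beta U(m)+\bar H-\beta\,\E\log\varphi=(1-\beta)\log K+G-(1-\beta)J=\beta G-(\beta-1)\bar H .
\end{equation}
The maximum of \eqref{two} over $s$ is $F(\beta)-\beta\,\E\log\varphi$. Write $D_0=D(\tilde p\|\varphi)>0$. At $\beta=1$, the Gibbs inequality $U(m)+\bar H\le\E\log p_m$ gives
\begin{equation}\label{GD}
G\le D_0-D(\tilde p\|p_m).
\end{equation}
The true assignment $s_k=\tilde f_k/\tilde p$ has $G=D_0>0$. We define the thresholds by
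\begin{equation}\label{crit}
1-\beta_-=\sup_{s:\,G>0}\frac GJ,\qquad1-\frac1{\beta_+}=\min\Big\{1,\ \sup_{s:\,G>0}\frac G{\bar H}\Big\},
\end{equation}
with $G/0=\infty$. Thus $\beta_-<1<\beta_+$.

\begin{proof}[Proof of Theorem \ref{thm:D} i)]
We first show that $\beta_->0$. Let $\kappa=D(P_k\|\tilde p)$. Each centred entry $a$ of $T(X)$ satisfies $\log\E e^{\lambda a}\le C\lambda^2$ for $|\lambda|\le c$. By \eqref{gibbs},
\[
\Big|\int TP_k-\int T\varphi\Big|\le C(\sqrt\kappa+\kappa).
\]
For small $\kappa$ this gives $D(g_k\|\varphi)\le C\kappa$. For any $\kappa$, the bound $\log(\tilde p/\varphi)\le C(1+|x|^2)$ gives
\[
D(g_k\|\varphi)\le D(P_k\|\varphi)=\kappa+\int P_k\log(\tilde p/\varphi)\le C(1+\kappa).
\]
Hence $I_g\le CI$ for all assignments. As $I_g\le J$, we get $G\le(1-1/C)J$ and $\beta_-\ge1/C$.

For $\beta<\beta_-$, the quantity $G-(1-\beta)J$ is negative unless $J=0$. It vanishes for $s_k=1/K$. Since $J=0$ means $f_k^m=\varphi/K$ for all $k$, this is the only maximizer.

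For $\beta>\beta_+$, the quantity $\beta G-(\beta-1)\bar H$ is nonpositive, and negative unless $\bar H=0$. It vanishes when only one class is used. By \eqref{chain}, a maximizing assignment has $s_k\propto(f_k^m)^\beta$. For such an assignment, $\bar H=0$ leaves only one nonempty class.

For $\beta_-<\beta<\beta_+$, definition \eqref{crit} shows that the maximum of \eqref{two} exceeds $\max\{(1-\beta)\log K,0\}$. If $p_m$ is Gaussian, Lemma \ref{lem:id} gives $g_k=\varphi$ for all nonempty classes. Then $I_g=0$, and \eqref{two} is at most $(1-\beta)H(w)$. So $m$ is not a maximizer.
\end{proof}

\subsection{Mixtures Close to a Gaussian}

The thresholds and $\varepsilon$ are affine invariant, so we take $\varphi=\Nor(0,\Id)$.

\begin{lemma}\label{lem:key}
Suppose $\varepsilon<\infty$. Every nonempty class satisfies
\[
D(g_k\|\varphi)-D(P_k\|\tilde p)\le\int\Big(\frac{\tilde p}\varphi-1\Big)g_k\le\varepsilon\min\{1,D(\varphi\|g_k)\}.
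\]
Consequently, $G\le C_d\,\varepsilon I_g$.
\end{lemma}

\begin{proof}
Let $\ell=\log(g_k/\varphi)$, a quadratic polynomial. By \eqref{gibbs} and $\log y\le y-1$,
\[
D(g_k\|\varphi)=\int\ell P_k\le D(P_k\|\tilde p)+\int(\tilde p-\varphi)e^\ell .
\]
The last integral is at most $\varepsilon$. Since $\tilde p-\varphi$ integrates quadratics to zero, it also equals
\[
\int(\tilde p-\varphi)(e^\ell-1-\ell)\le\varepsilon\int\varphi\,(e^\ell-1-\ell)=\varepsilon D(\varphi\|g_k).
\]
For Gaussians $g$ near $\varphi$, both $D(g\|\varphi)$ and $D(\varphi\|g)$ are comparable to the squared distance between the parameters. Away from $\varphi$, $D(g\|\varphi)$ is bounded below. So $\min\{1,D(\varphi\|g)\}\le C_dD(g\|\varphi)$, and summing over $k$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:D} ii)]
Lemma \ref{lem:key} and $I_g\le J$ give $1-\beta_-\le C_d\,\varepsilon$.

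\emph{Lower bounds for $\beta_+$.} We add one narrow component to $\varphi$. Fix $\beta>1$, $a>0$ and $x_0\in\R^d$. Put
\[
k_\sigma(x)=e^{-|x-x_0|^2/(2\sigma^2)},\qquad W=a\int\varphi k_\sigma,\qquad\rho_0=\tilde p(x_0)/\varphi(x_0).
\]
Apply \eqref{trial} to $f_1=\varphi/(1+W)$ and $f_2=a\varphi k_\sigma/(1+W)$:
\[
F(\beta)-\beta\,\E\log\varphi\ge\E\log(1+a^\beta k_\sigma^\beta)-\beta W .
\]
After division by $\sigma^d\varphi(x_0)$, the right side tends, as $\sigma\to0$, to
\begin{equation}\label{drop}
\rho_0\int\log\big(1+a^\beta e^{-\beta|y|^2/2}\big)\,dy-\beta a(2\pi)^{d/2}.
\end{equation}
If \eqref{drop} is positive, then $\beta\le\beta_+$ by part i).

With $a=e$, the integral is at least $\beta\int(1-|y|^2/2)_+\,dy$. So \eqref{drop} is positive for all $\beta>1$ once $\rho_0$ exceeds a constant depending only on $d$. In that case $\beta_+=\infty$.

With $a<1$, use $\log(1+y)\ge(1-a)y$ on $[0,a]$. Then \eqref{drop} is positive if
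\[
\log\rho_0+\log(1-a)+(\beta-1)\log a-(1+d/2)\log\beta>0 .
\]
Let $\varepsilon\to0$, and choose $x_0$ with $\rho_0\ge1+\varepsilon-\varepsilon^2$. Take $a=\varepsilon/\log(1/\varepsilon)$ and $\beta=1+\theta a$ with $\theta\in(0,1)$ fixed. The left side is $(1-\theta+o(1))\varepsilon$. This proves the lower bound.

\emph{Upper bounds for $\beta_+$.} Take a sequence of mixtures with $\varepsilon\to0$, and assignments with $G>0$. We bound $G/\bar H$, passing freely to subsequences.

First, $I_g\to0$. Indeed, \eqref{GD} gives $D(\tilde p\|p_m)\le D_0\le\varepsilon$, so $p_m\to\varphi$ in $L^1$. Eventually $\tilde p\le2\varphi$, so the constants in Lemma \ref{lem:small} are uniform. We may thus assume that the weights converge, and that $g_k$ has a nondegenerate Gaussian limit whenever $\lim w_k>0$. By Lemma \ref{lem:id}, all these limits equal $\varphi$. For the other classes,
\[
w_kD(g_k\|\varphi)\le w_kD(P_k\|\varphi)\le w_k\log(2/w_k)\to0 .
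\]

Let class $1$ be the heaviest. Put $u=1-s_1$ and $\omega=\E u=1-w_1>0$.

Suppose that $\omega$ stays bounded below. Then $\bar H=H(w)-I\ge H(w)-I_g\ge c$. Lemma \ref{lem:key} gives $G/\bar H=o(\varepsilon)$, and \eqref{GD} gives $G/\bar H=O(D_0)$.

Suppose instead that $\omega\to0$. The Gaussian tail bound gives $\E[u|T|]\le C\omega\log(e/\omega)$. So the moments of $P_1$ differ from those of $\varphi$ by $O(\omega\log(e/\omega))$, and
\[
D(g_1\|\varphi)+D(\varphi\|g_1)\le C\omega^2\log^2(e/\omega).
\]
Lemma \ref{lem:key} now yields
\begin{equation}\label{Gup}
G\le\varepsilon\big(\omega+D(\varphi\|g_1)\big)=(1+o(1))\,\varepsilon\omega .
\end{equation}
Since $(y\log y)''\ge1$ on $(0,1]$,
\[
w_1D(P_1\|\tilde p)=\E[s_1\log s_1]-w_1\log w_1\ge\tfrac12\Var u .
\]
Applying Lemma \ref{lem:key} only to the classes $k\ge2$, we obtain
\[
0<G\le\varepsilon\omega+D(g_1\|\varphi)-\tfrac12\Var u .
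\]
Hence $\E u^2\le2\varepsilon\omega+C\omega^2\log^2(e/\omega)$. We have $s_k\le u$ for $k\ge2$. Jensen's inequality for the density $u\tilde p/\omega$ therefore gives
\begin{equation}\label{Hlow}
\bar H\ge\E\Big[u\log\frac1u\Big]\ge\omega\log\frac{\omega}{\E u^2}\ge\omega\log\frac1{2\varepsilon+C\omega\log^2(e/\omega)} .
\end{equation}
By \eqref{Gup} and \eqref{Hlow}, $G/\bar H=o(\varepsilon)$ in this case too. Thus $\beta_+-1=o(\varepsilon)$.

Finally, suppose $D_0=O(\varepsilon^2)$. If $\omega$ is bounded below, then $G/\bar H=O(\varepsilon^2)$. If $\omega\to0$ and $\omega>\varepsilon\log^2(1/\varepsilon)$, then eventually $\bar H\ge\omega$, so
\[
G/\bar H\le D_0/\omega=O\big(\varepsilon/\log^2(1/\varepsilon)\big).
\]
If $\omega\le\varepsilon\log^2(1/\varepsilon)$, the last logarithm in \eqref{Hlow} is $(1+o(1))\log(1/\varepsilon)$. Then \eqref{Gup} gives $G/\bar H\le(1+o(1))\,\varepsilon/\log(1/\varepsilon)$, which matches the lower bound.
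\end{proof}

Part iii) is proved in the appendix.

\section{Conclusion}

For the tempered GMM, MFVBI recovers the true mixture at $\beta=1$ and at no other fixed temperature. When the number of components is correct, a deviation from $1$ produces an error of the same order, so the usual rate survives only in a window of width $N^{-1/2}$. The bias does not come from the factorization, since the exact tempered posterior concentrates on the same class moments. Annealing may still help to find a good solution, but the schedule must end in this window.

The dimension and the number of components are fixed throughout, and the upper bound \eqref{upper} concerns global minimizers only. We have not decided whether the hypothesis $D(\tilde p\|\varphi)=O(\varepsilon^2)$ in Theorem \ref{thm:D} ii) can be dropped.

\appendix
\section*{Appendix}
\section{Computation for Two Components}

We prove Theorem \ref{thm:D} iii). For small $a>0$, let
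\[
p^{(a)}=\tfrac12\Nor(ae_1,\Id-a^2e_1e_1^T)+\tfrac12\Nor(-ae_1,\Id-a^2e_1e_1^T).
\]
After an affine map, $\tilde p=p^{(\delta)}$ and $\varphi=\Nor(0,\Id)$, where $\Delta=2\delta/\sqrt{1-\delta^2}\sim2\delta$. Below, $x$ denotes the first coordinate and $h_4=x^4-6x^2+3$, so that $\int h_4^2\varphi=24$. With $y=ax/(1-a^2)$,
\[
\ell_a:=\log\frac{p^{(a)}}\varphi=-\frac12\log(1-a^2)-\frac{a^2}{2(1-a^2)}+\log\cosh y-\frac{(1-a^2)y^2}2 .
\]
For all real $y$ we have $|\log\cosh y-y^2/2+y^4/12|\le Cy^6$. Hence
\begin{equation}\label{ell}
\ell_a=-\frac{a^4}{12}h_4(x)+O\big(a^6(1+x^6)\big).
\end{equation}
The maximum of $\ell_a$ occurs at the nonzero roots of $\tanh y=(1-a^2)y$, where $x^2\to3$. Thus $\max\ell_a\sim a^4/2$. In particular $\ell_a$ is bounded above, so the Taylor remainders of $e^{\ell_a}$ are bounded by powers of $|\ell_a|$. From \eqref{ell} we obtain, for $a=O(\delta)$,
\begin{gather}
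\varepsilon\sim\frac{\delta^4}2,\qquad D_0=\int\varphi\,(\ell_\delta e^{\ell_\delta}-e^{\ell_\delta}+1)\sim\frac{\delta^8}{12},\label{D0}\\
\E\ell_a=\int\varphi\,(e^{\ell_\delta}-1)\ell_a-\int\varphi\,(e^{\ell_a}-1-\ell_a)=\frac{2a^4\delta^4-a^8}{12}+o(\delta^8).\label{Ela}
\end{gather}
By \eqref{D0} and part ii), $\beta_+-1\sim\delta^4/(8\log(1/\delta))$, which is the stated formula. It remains to treat $\beta_-$, for which the claim is
\[
1-\beta_-\sim c_*\delta^6,\qquad c_*:=\max_{\tau>0}\frac{1-(1-\tau^2)_+^2}{6\tau}=\frac{2\sqrt6}{27}.
\]
The maximum is attained at $\tau=\sqrt{2/3}$.

\emph{Lower bound.} Let $f_1,f_2$ be the two terms of $p^{(a)}$. Then
\[
\log(f_1^\beta+f_2^\beta)=\beta\log p^{(a)}+(1-\beta)\log2+\log\cosh\beta y-\beta\log\cosh y .
\]
The function $\log\cosh y-y^2/2$ is concave and vanishes at $0$. So for $\beta<1$ the last two terms add up to at least $-\beta(1-\beta)y^2/2$. By \eqref{trial},
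\[
F(\beta)-\beta\,\E\log\varphi-(1-\beta)\log2\ge\beta\Big(\E\ell_a-\frac{(1-\beta)a^2}{2(1-a^2)^2}\Big).
\]
Take $a^2=\sqrt{2/3}\,\delta^2$ and $1-\beta=\theta c_*\delta^6$ with $\theta\in(0,1)$ fixed. By \eqref{Ela}, the right side is positive for small $\delta$, so $\beta\ge\beta_-$. Thus $1-\beta_-\ge(c_*-o(1))\delta^6$.

\emph{Upper bound.} Let $\delta\to0$ and take assignments with $G/J\ge c_*\delta^6/2$. By \eqref{GD} and \eqref{D0}, $\tau:=2J/\delta^2$ is bounded, and we may assume that it converges. Since $\log2-H(w)\le J$, both weights tend to $1/2$.

Let $\alpha_k$ and $1+v_k$ be the mean and variance of $x$ under $g_k$. We have $D(g_k\|\varphi)\ge\frac12(\alpha_k^2+v_k-\log(1+v_k))$. Hence $\alpha_k,v_k=O(\sqrt J)$ and $\sum_kw_k\alpha_k^2\le\tau\delta^2$. As $\sum_kw_k\alpha_k=0$ and the two weights tend to $1/2$, also $\sum_kw_k\alpha_k^4\le(1+o(1))\tau^2\delta^4$. Therefore
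\begin{equation}\label{kappa}
\kappa_4:=\int h_4\,p_m=\sum_kw_k\big(3(\alpha_k^2+v_k)^2-2\alpha_k^4\big)\ge-(2+o(1))\tau^2\delta^4 .
\end{equation}
The same formula gives $\int h_4\,\tilde p=-2\delta^4$.

We first exclude $\tau\to0$. Put $\varrho=\tilde p/\varphi-1+\delta^4h_4/12$. This is an even function of $x$, orthogonal in $L^2(\varphi)$ to $1$, $x^2$ and $h_4$. So it is orthogonal to all polynomials in $x$ of degree at most four. Its norm is $O(\delta^6)$ by \eqref{ell}. Near the origin, the map $(\alpha,v)\mapsto\Nor(x|\alpha,1+v)/\Nor(x|0,1)$ is $C^3$ with values in $L^2(\varphi)$. Its derivatives of order at most two at the origin are polynomials of degree at most four. Hence $\int\varrho\,g_k=O(\delta^6J^{3/2})$. By the first inequality of Lemma \ref{lem:key} and \eqref{kappa},
\[
G\le-\frac{\delta^4\kappa_4}{12}+C\delta^6J^{3/2}\le C\delta^6J\,(\tau+\sqrt J).
\]
If $\tau\to0$, this contradicts $G/J\ge c_*\delta^6/2$. So $\tau$ has a positive limit.

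Now use the elementary inequality $t\log t-t+1\ge3(t-1)^2/(2(t+2))$ for $t\ge0$, familiar from the proof of Pinsker's inequality \cite[Lemma 2.5]{Tsy}. With the Cauchy--Schwarz inequality and \eqref{kappa}, it gives
\[
D(\tilde p\|p_m)\ge\frac{\big(\int h_4(\tilde p-p_m)\big)^2}{\frac23\int h_4^2(\tilde p+2p_m)}=\frac{(\kappa_4+2\delta^4)^2}{48+o(1)}\ge\frac{\delta^8}{12}\big((1-\tau^2)_+^2-o(1)\big).
\]
By \eqref{GD} and \eqref{D0},
\[
\frac GJ\le\delta^6\,\frac{1-(1-\tau^2)_+^2+o(1)}{6\tau}\le(c_*+o(1))\,\delta^6 .
\]
Hence $1-\beta_-\sim c_*\delta^6\sim\sqrt6\,\Delta^6/864$.

\emph{Order of the transition.} The exclusion of $\tau\to0$ shows that, for all small $\delta$, every assignment with $G/J\ge c_*\delta^6/2$ has $J\ge c\delta^2$. Fix such a $\delta$ and let $G/J$ tend to its supremum $1-\beta_-$ in \eqref{two}. For $\beta>\beta_-$ we obtain
\[
F(\beta)-\beta\,\E\log\varphi-(1-\beta)\log2\ge c\delta^2(\beta-\beta_-).
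\]
The left side vanishes for $\beta\le\beta_-$. So $F$ is not differentiable at $\beta_-$. \qed

\end{document}
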